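\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Projected Solutions for Time-dependent Generalized Nash Games with Non-ordered Preferences:\\ Existence Is Equivalent to the Weak Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In finite dimension, generalized Nash games have equilibria and projected solutions without any consistency of preferences. We determine what remains of this when the game is played throughout a time interval, or by a continuum of players, and the constraints depend weakly continuously on the whole profile. Fix convex, locally non-satiated preferences, not necessarily complete or transitive, whose normal operator is $C^1$. We prove that an equilibrium exists for all constraint maps if and only if the static Nash equilibria on every product of compact convex sets form a convex set. A projected solution exists for all choice sets and constraint maps if and only if the static equilibrium is always unique. For a continuum of players with a common preference, these conditions are the two classical forms of the weak axiom of revealed preference. Necessity already holds for Lipschitz constraints driven by a differential equation, or by one linear aggregate with a rational kernel. The same method shows that monotonicity is necessary for the general solvability of differential variational inequalities. Finally, $C^1$ cannot be relaxed to Lipschitz, and an arbitrarily small kink in the preferences restores existence.
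\end{abstract}

\section{Introduction}
A generalized Nash equilibrium problem (GNEP) is a game in which the actions open to a player depend on the profile being played. The model goes back to Arrow and Debreu \cite{AD}. Let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $i$ has a non-empty closed convex choice set $X_i\subseteq\R^{n_i}$, a constraint map $K_i$ and a preference map $P_i$. Here $P_i(y)$ consists of the actions that $i$ strictly prefers to $y_i$ at the profile $y$. Put $n=\sum_i n_i$ and $X=\prod_iX_i$. A profile $x\in X$ is an equilibrium if
\begin{equation*}
x_i\in K_i(x)\quad\text{and}\quad P_i(x)\cap K_i(x)=\emptyset\qquad\text{for all }i\in\Lambda .
\end{equation*}

Preferences are called non-ordered when neither completeness nor transitivity is assumed. Shafer and Sonnenschein \cite{SS} showed that, with continuous convex constraints on compact choice sets, an equilibrium exists as soon as preferences are continuous, convex and irreflexive. The choices made in different situations need not be consistent. In particular, they may violate the weak axiom of revealed preference.

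If $K_i(x)$ is allowed to leave $X_i$, there may be no feasible profile at all. For such games Aussel, Sultana and Vetrivel \cite{ASV} introduced projected solutions. These are points $x\in X$ that are projections of a Nash equilibrium of the game played on the sets $K_i(x)$. Further results for utility functions are in \cite{BC,CC}. Sultana and Valecha \cite{SV} extended the notion to non-ordered preferences, reformulated it through the normal operator of the preferences, and proved existence in $\R^n$. Again no consistency is needed.

Many applications, however, attach an action to every $t\in[0,1]$. When $t$ is time, one obtains time-dependent GNEPs \cite{AGM,CZ} and differential variational inequalities \cite{PS}. When $t$ is a player, one obtains the games of Schmeidler \cite{Sch}. Only weak compactness is then available. Pang and Stewart \cite{PS} obtain solutions under monotonicity-type hypotheses, which make the static solution sets convex. Khan and Vohra \cite{KV} extended the Shafer--Sonnenschein theorem to a continuum of players, but Balder \cite{Bal} found that the usual hypotheses of such extensions force the preferred sets of non-atomic players to be empty; see \cite{MT} for results that avoid this defect. To our knowledge, it has not been known which preferences actually guarantee existence in these models.

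In this article we answer that question for convex, locally non-satiated preferences with a $C^1$ normal operator. Let $S(C)$ be the set of Nash equilibria of the static game on a product $C$ of compact convex sets. We prove the following for each fixed profile of such preferences.
\begin{itemize}
\item Equilibria exist for all constraint maps if and only if every $S(C)$ is convex. More generally, for smooth strictly convex choice sets, projected solutions exist for all constraint maps if and only if every $S(C)$ has a convex projection (Theorem \ref{main}).
\item Projected solutions exist for all choice sets and all constraint maps if and only if every $S(C)$ is a singleton. This is an $N$-player form of the weak axiom (Theorem \ref{unique}).
\end{itemize}
Thus the consistency that is superfluous in \cite{SS,SV} becomes necessary. The characterizations appear to be new even for concave utility functions. We also give a first-order test, prove a converse to the monotone existence theorem for differential variational inequalities, and show that the smoothness hypothesis is essential.

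The new part of these equivalences is necessity; sufficiency follows the fixed point argument of \cite{Sch}. Non-existence caused by rapid oscillation is a classical phenomenon, see \cite{AC,KRS}. In those examples the payoffs or the dynamics are designed for the purpose, whereas here the preferences are prescribed. For a single decision maker, the static links between the weak axiom and convexity or uniqueness of solutions are known \cite{John,Kehoe}. Our use of $P$-matrices and degree theory follows the tradition of \cite{GN,FP}.

\section{Preliminaries}
Norms on $\R^m$ are Euclidean, and $L^p$ stands for $L^p([0,1],\R^n)$ with Lebesgue measure. We write $co$ and $cl$ for convex hull and closure. Throughout, $\Omega=\prod_i\Omega_i$, where each $\Omega_i\subseteq\R^{n_i}$ is non-empty, open and convex. Typical cases are the whole space and the positive orthant. We denote by $\CC$ the family of products $C=\prod_iC_i$ of non-empty compact convex sets $C_i\subset\Omega_i$, with the Hausdorff distance.

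For a non-empty closed convex set $D$, the projection $Pr_D(y)$ is the unique $x\in D$ with $\ip{x-y}{w-x}\ge0$ for all $w\in D$. It is non-expansive in $y$, continuous in $D$ for the Hausdorff distance, and acts componentwise on products.

A square matrix is a $P$-matrix if all its principal minors are positive. We use the following published results.

\begin{lemma}[\cite{FiP,GN}]\label{pmatrix}
A square matrix $A$ is a $P$-matrix if and only if $d=0$ is the only vector with $d_i(Ad)_i\le0$ for all $i$.
\end{lemma}

\begin{lemma}[{\cite[Section 3.4]{Schn}}]\label{approx}
Every non-empty compact convex subset of $\R^m$ is a Hausdorff limit of compact convex sets whose support functions are $C^\infty$ on $\R^m\setminus\{0\}$.
\end{lemma}

\begin{theorem}[Kakutani--Fan--Glicksberg, {\cite[Corollary 17.55]{AB}}]\label{kfg}
Let $\mathcal D$ be a non-empty compact convex subset of a Hausdorff locally convex space. Every map $\mathcal D\rightrightarrows\mathcal D$ with closed graph and non-empty convex values has a fixed point.
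\end{theorem}

A subset of $L^1$ is decomposable if, together with $y$ and $y'$, it contains $1_Ay+(1-1_A)y'$ for every measurable set $A$.

\begin{theorem}[\cite{Fry}]\label{fry}
A lower semi-continuous (l.s.c.) map from a compact metric space to $L^1$ with non-empty closed decomposable values has a continuous selection.
\end{theorem}

Standard measurable selection theorems \cite[Chapter 18]{AB} will be used without further reference.

\subsection{Tools Required for Non-existence}
The next lemma gives two ways of turning a jump between two points into a problem without solutions.

\begin{lemma}\label{chatter}
Let $a\ne b$ be points of $\R^n$, let $c=(a+b)/2$, and let $M:\R\rightrightarrows\R^n$ satisfy
\[
M(\varepsilon)=\{a\}\ \text{ for }\varepsilon>0,\qquad M(\varepsilon)=\{b\}\ \text{ for }\varepsilon<0,\qquad c\notin M(0).
\]
\begin{itemize}
\item[(a)] There is a Lipschitz $C^\infty$ function $E:[0,1]\times\R^n\to\R$ such that no $x\in L^2$ satisfies
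\[
x(t)\in M\big(E(t,z(t))\big)\ \text{ a.e.},\qquad\text{where } z(t)=\int_0^t(x(s)-c)\,ds .
\]
\item[(b)] There is a rational map $W$ with values in $\R^n$ and no poles on $[0,1]^2$ such that no $x\in L^2$ satisfies
\[
x(t)\in M\Big(\int_0^1\ip{W(t,s)}{x(s)-c}\,ds\Big)\ \text{ a.e.}
\]
\end{itemize}
\end{lemma}
\begin{proof}
To prove (a), put $d=(a-b)/2$. For $k\ge1$ choose $\omega_k>2^{k+1}\pi\norm d$ and a $C^\infty$ function $\chi_k\ge0$ that is positive exactly on the shell
\[
A_k=\{z\,|\,2^{-k-1}<\norm z<2^{-k}\}.
\]
Scale $\chi_k$ so that $\chi_k(z)\sin(\omega_kt)$ has $C^k$ norm at most $2^{-k}$. Then
\[
E(t,z)=\sum_{k\ge1}\chi_k(z)\sin(\omega_kt)
\]
is Lipschitz and $C^\infty$, and $E(t,0)=0$.

Suppose $x$ is a solution. If $z$ is not identically zero, it crosses some shell. That is, there are $k$ and $t_1<t_2$ with $\norm{z(t_1)}=2^{-k-1}$, $\norm{z(t_2)}=2^{-k}$ and $z(t)\in A_k$ on $(t_1,t_2)$. On this interval $z'(t)=\sgn(\sin\omega_kt)\,d$ a.e. Hence
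\[
2^{-k-1}\le\norm{z(t_2)-z(t_1)}\le\pi\norm d/\omega_k<2^{-k-1},
\]
which is impossible. So $z\equiv0$. This gives $c=x(t)\in M(0)$ a.e., a contradiction.

To prove (b), take an orthonormal basis $f_1,\dots,f_n$ with $f_1=(b-a)/\norm{b-a}$, and put
\[
W(t,s)=\sum_{k=1}^n\frac{f_k}{2k-1+t+s}.
\]
Suppose $x$ is a solution, and let $\xi_k=\ip{f_k}{x-c}$. Define $\xi$ on $[1,2n]$ by $\xi(2k-1+s)=\xi_k(s)$ for $s\in[0,1]$, and $\xi=0$ elsewhere. The argument of $M$ is then
\[
V(t)=\int_1^{2n}\frac{\xi(r)}{t+r}\,dr,
\]
which is real-analytic for $t>-1$.

If $V\equiv0$, differentiation at $0$ gives $\int\xi(r)r^{-m-1}dr=0$ for all integers $m\ge0$. By the Weierstrass theorem $\xi=0$ a.e., so again $c=x(t)\in M(0)$ a.e. Otherwise $V$ has finitely many zeros in $[0,1]$. Then $x(t)\in\{a,b\}$ a.e., so $\xi_k=0$ for $k\ge2$ and $\xi_1=-\frac12\norm{b-a}\sgn V$. Therefore
\[
0>\int_0^1V\xi_1\,dt=\int_0^1\!\!\int_0^1\frac{\xi_1(t)\xi_1(s)}{1+t+s}\,ds\,dt=\int_0^1\Big(\int_0^1u^t\xi_1(t)\,dt\Big)^2du\ge0 .
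\]
Both cases are contradictory.
\end{proof}

\section{Variational Reformulation of Time-dependent GNEP with Non-ordered Preferences}
Let $P_i:\Omega\rightrightarrows\R^{n_i}$, $i\in\Lambda$, be preference maps. For $C\in\CC$, the set of static Nash equilibria is
\[
S(C)=\{y\in C\,|\,P_i(y)\cap C_i=\emptyset\ \text{for all }i\in\Lambda\}.
\]
Given non-empty closed convex choice sets $X_i$, let $\mathcal X=\{x\in L^2\,|\,x(t)\in X\text{ a.e.}\}$. By a \emph{constraint map} we mean a map $K=\prod_iK_i:[0,1]\times\mathcal X\to\CC$ such that:
\begin{itemize}
\item[(K1)] all values of $K$ lie in one compact subset $Q$ of $\Omega$;
\item[(K2)] $K(\cdot,x)$ is measurable for every $x$;
\item[(K3)] $K(t,x^k)\to K(t,x)$ for every $t$ whenever $x^k\to x$ weakly in $L^2$.
\end{itemize}
The sets $K_i(t,x)$ need not lie in $X_i$. We call $x\in\mathcal X$ a \emph{projected solution} of the game $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ if there is a measurable $y$ such that, for almost every $t$,
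\begin{itemize}
\item[(a)] $x(t)=Pr_X(y(t))$;
\item[(b)] $y(t)\in S(K(t,x))$.
\end{itemize}
This is the definition of \cite{SV} imposed at each $t$, and (a) says that $x$ is the $L^2$-projection of $y$ onto $\mathcal X$. If $\Omega\subseteq X$, then $x=y$ and we speak of an \emph{equilibrium}. When $N=1$, one may also regard each $t$ as a player, and $\Gamma$ is then a game with a continuum of players who share a preference.

Two special kinds of constraint maps will suffice for all negative results. In both, $\widehat K$ is a Lipschitz map into $\CC$ with values in a fixed compact subset of $\Omega$, and $c\in\R^n$. We call $K$ \emph{state-driven} if
\[
K(t,x)=\widehat K(t,z(t)),\qquad z'=x-c,\quad z(0)=0.
\]
Here $z$ can be read as a stock, such as the level of a storage facility. We call $K$ \emph{aggregative} if
\[
K(t,x)=\widehat K\Big(\int_0^1\ip{W(t,s)}{x(s)-c}\,ds\Big),
\]
where $W$ is rational and has no poles on $[0,1]^2$. Both kinds satisfy (K1)--(K3).

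As in \cite{SV}, the normal operator of $P_i$ is
\[
\mathcal N_{P_i}(y)=\{p\in\R^{n_i}\,|\,\ip p{w-y_i}\le0\ \text{for all }w\in P_i(y)\}.
\]
We say that the preferences are \emph{smooth} if, for each $i\in\Lambda$:
\begin{itemize}
\item[(P1)] $P_i(y)$ is open and convex, and $y_i\in cl(P_i(y))\setminus P_i(y)$, for all $y\in\Omega$;
\item[(P2)] $\mathcal N_{P_i}(y)=\R_+T_i(y)$ for a $C^1$ map $T_i:\Omega\to\R^{n_i}\setminus\{0\}$.
\end{itemize}
For instance, let $u_i$ be a $C^2$ utility function that is quasi-concave in $y_i$ and has $\nabla_{y_i}u_i\ne0$. Its preference is smooth, with $T_i=-\nabla_{y_i}u_i$. Smoothness imposes no consistency: every non-vanishing $C^1$ map $T_i$ arises from the preference $P_i(y)=\{w\,|\,\ip{T_i(y)}{w-y_i}<0\}$.

The following reformulation is essentially \cite[Theorems 3.1 and 3.2]{SV}.

\begin{lemma}\label{vi}
Suppose the preferences are smooth and $C\in\CC$. Then $y\in S(C)$ if and only if $y\in C$ and
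\begin{equation}\label{VI}
\ip{T_i(y)}{w-y_i}\ge0\qquad\text{for all }w\in C_i\text{ and }i\in\Lambda .
\end{equation}
In particular, $S$ has closed graph and non-empty compact values.
\end{lemma}
\begin{proof}
Since $P_i(y)$ is open, it lies in the open half-space $\ip{T_i(y)}{\cdot-y_i}<0$. So (\ref{VI}) implies $y\in S(C)$. Conversely, let $y\in S(C)$. Separation gives $p\neq0$ with $\ip pu\le\ip pw$ for all $u\in P_i(y)$ and $w\in C_i$. Taking $w=y_i$ shows that $p$ is a positive multiple of $T_i(y)$. Letting $u\to y_i$ gives (\ref{VI}). The last assertion follows from the continuity of $T=(T_i)_{i\in\Lambda}$ and from Brouwer's theorem applied to $y\mapsto Pr_C(y-T(y))$.
\end{proof}

\subsection{Switching between Static Equilibria}
In this subsection the preferences are smooth. A \emph{switch from $a$ to $b$} is a Lipschitz map $\varepsilon\mapsto C^\varepsilon$ from $\R$ to $\CC$, with values in a fixed compact subset of $\Omega$, such that
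\[
S(C^\varepsilon)=\{a\}\ \text{ for }\varepsilon>0,\qquad S(C^\varepsilon)=\{b\}\ \text{ for }\varepsilon<0 .
\]
The difficulty in building a switch is to remove all other equilibria while changing only the constraint sets. We use two constructions, according to whether the following first-order condition holds or fails.
\begin{itemize}
\item[(L)] For every $y\in\Omega$ and every $h\in\R^n\setminus\{0\}$ with $\ip{T_i(y)}{h_i}=0$ for all $i$, there is a player $i$ with $h_i\ne0$ and $\ip{DT_i(y)h}{h_i}\ge0$.
\end{itemize}
Call $C\in\CC$ \emph{regular} if the support function $\sigma_i$ of each $C_i$ is $C^2$ away from the origin. Minkowski convex combinations of regular sets are regular.

\begin{theorem}\label{switch1}
Assume that (L) holds. Then:
\begin{itemize}
\item[(a)] $S(C)$ is a singleton for every regular $C\in\CC$;
\item[(b)] for every $C\in\CC$ and all $a,b\in S(C)$, there is a switch from $a$ to $b$ such that $C^0=C$ and $C^\varepsilon$ is regular for $\varepsilon\ne0$.
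\end{itemize}
\end{theorem}
\begin{proof}
To prove (a), recall that $\nabla\sigma_i(p)$ is the unique maximizer of $\ip p\cdot$ on $C_i$ when $p\neq0$. By Lemma \ref{vi}, $S(C)$ is the fixed point set of the $C^1$ map
\[
\Phi:\Omega\to C,\qquad\Phi_i(y)=\nabla\sigma_i(-T_i(y)).
\]
Fix $y$ and put $H_i=D^2\sigma_i(-T_i(y))$. This matrix is symmetric and positive semi-definite, and $H_iT_i(y)=0$ by homogeneity.

Suppose $h=\lambda D\Phi(y)h$ with $h\ne0$ and $0<\lambda\le1$. With $q_i=DT_i(y)h$, this reads $h_i=-\lambda H_iq_i$. Hence $\ip{T_i(y)}{h_i}=0$ for all $i$. Whenever $h_i\neq0$, we have $H_iq_i\ne0$ and so $\ip{q_i}{h_i}=-\lambda\ip{q_i}{H_iq_i}<0$. This contradicts (L). Thus $\det(\Id-\lambda D\Phi(y))$ does not vanish for $\lambda\in[0,1]$, and therefore $\det(\Id-D\Phi(y))>0$.

Choose a bounded open convex set $U\supset C$ with $cl(U)\subset\Omega$. Since $\Phi$ is homotopic to a constant through maps into $C$, the Brouwer degree of $\Id-\Phi$ on $U$ at $0$ equals $1$. Every zero contributes $+1$, so there is exactly one.

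To prove (b), put $p_i=-T_i(a)$, so that $a_i$ maximizes $\ip{p_i}\cdot$ on $C_i$. For $\eta>0$, the point $a_i+\eta p_i$ is the unique maximizer of $\ip{p_i}\cdot$ on $co(C_i\cup\{a_i+\eta p_i\})$. Approximate this set as in Lemma \ref{approx}. The maximizers on the approximating sets converge to $a_i+\eta p_i$. Translate each approximating set so that its maximizer becomes $a_i$.

Taking $\eta$ small and the approximation fine, we obtain for all $k\ge k_0$ a regular set $C^{(k)}$ within distance $2^{-k}$ of $C$ such that $a\in S(C^{(k)})$. Here $k_0$ is so large that the closed $2^{-k_0}$-neighbourhood of $C$ lies in $\Omega$. Put $C^\varepsilon=C^{(k)}$ for $\varepsilon=2^{-k}$, and interpolate linearly by Minkowski combinations. Put $C^\varepsilon=C^{(k_0)}$ for $\varepsilon>2^{-k_0}$, and $C^0=C$. This path is Lipschitz on $[0,\infty)$. For $\varepsilon>0$ the set $C^\varepsilon$ is regular and $a_i$ maximizes $\ip{p_i}\cdot$ on $C_i^\varepsilon$. So $S(C^\varepsilon)=\{a\}$ by (a). The same construction with $b$ defines $C^\varepsilon$ for $\varepsilon<0$.
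\end{proof}

When (L) fails, we select a minimal group of players responsible for the failure and fit their constraint sets to a curve along which all of them are indifferent to first order.

\begin{theorem}\label{switch2}
Assume that (L) fails. Then there are $j\in\Lambda$, $\delta>0$ and a continuous curve $\gamma:[-\delta,\delta]\to\Omega$ such that:
\begin{itemize}
\item[(a)] the component $\gamma_j$ is injective, and no three points of its image are collinear;
\item[(b)] whenever $-\delta\le\alpha<\beta\le\delta$, there is a switch from $\gamma(\alpha)$ to $\gamma(\beta)$ with $S(C^0)=\gamma([\alpha,\beta])$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the group of players.} Let (L) fail at $y^0$ with the vector $h$. Put $\Lambda_0=\{i\,|\,h_i\ne0\}$. For $i,k\in\Lambda_0$ put
\[
\lambda_i=\norm{h_i},\qquad e_i=h_i/\lambda_i,\qquad B_{ik}=\ip{e_i}{D_{y_k}T_i(y^0)e_k}.
\]
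Then $\lambda_i(B\lambda)_i<0$ for all $i\in\Lambda_0$. By Lemma \ref{pmatrix}, $B+\tau\Id$ is not a $P$-matrix for small $\tau>0$. Each of its principal minors is a monic polynomial in $\tau$, so one of these polynomials has a positive root.

From now on, let $\tau>0$ be the largest real number at which some principal minor vanishes. All principal minors of $B+\tau\Id$ are then non-negative. Choose a minimal non-empty $J\subseteq\Lambda_0$ for which the principal submatrix $A=B_J+\tau\Id$ is singular. All proper principal minors of $A$ are positive. A non-zero vector $v\in\ker A$ has no zero entry, by minimality of $J$. Replacing some $e_i$ by $-e_i$ does not change the principal minors, so we may assume $v_i>0$ for all $i\in J$. Fix any $j\in J$.

\emph{Step 2: the constraint sets.} Put $\nu_i=T_i(y^0)/\norm{T_i(y^0)}^2$, which is orthogonal to $e_i$. For $(s,r)\in\R^J\times\R^J$, let $y(s,r)$ have components $y_i^0+s_ie_i+r_i\nu_i$ for $i\in J$, and $y_i^0$ for $i\notin J$. Near the origin $\ip{T_i(y(s,r))}{\nu_i}>0$, and
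\[
g_i(s,r)=-\frac{\ip{T_i(y(s,r))}{e_i}}{\ip{T_i(y(s,r))}{\nu_i}},\qquad i\in J,
\]
defines a $C^1$ map with $g(0,0)=0$ and $D_sg(0,0)=-B_J$. Consider the system
\begin{equation}\label{ode}
\rho_i'(\theta)=v_i\big(g_i(\theta v,\rho(\theta))+\varepsilon\,1_{\{i=j\}}\big),\qquad i\in J.
\end{equation}
Let $\rho^0$ solve it for $\varepsilon=0$ with $\rho^0(0)=0$. Let $\delta>0$ be small and let $-\delta\le\alpha<\beta\le\delta$. For $0<\varepsilon\le\delta$, let $\rho^\varepsilon$ be the solution with $\rho^\varepsilon(\alpha)=\rho^0(\alpha)$. For $-\delta\le\varepsilon<0$, let it be the solution with $\rho^\varepsilon(\beta)=\rho^0(\beta)$.

The estimates below hold as $\delta\to0$, uniformly in $\alpha$, $\beta$ and $|\varepsilon|\le\delta$. The solutions exist on $[-\delta,\delta]$, are $C^2$, and satisfy $\rho^\varepsilon=O(\delta)$. By (\ref{ode}), also $(\rho^\varepsilon)'=O(\delta)$. Define $\varphi_i^\varepsilon$ on $[-v_i\delta,v_i\delta]$ by $\varphi_i^\varepsilon(v_i\theta)=\rho_i^\varepsilon(\theta)$. Differentiating (\ref{ode}) and using $B_Jv=-\tau v$, we get
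\begin{equation}\label{curv}
(\varphi_i^\varepsilon)'=O(\delta),\qquad(\varphi_i^\varepsilon)''=-\frac{(B_Jv)_i}{v_i}+o(1)=\tau+o(1).
\end{equation}
Thus each $\varphi_i^\varepsilon$ is strictly convex when $\delta$ is small. In particular, $\gamma(\theta)=y(\theta v,\rho^0(\theta))$ satisfies (a). Put
\[
C_i^\varepsilon=co\{y_i^0+\sigma e_i+\varphi_i^\varepsilon(\sigma)\nu_i\,|\,v_i\alpha\le\sigma\le v_i\beta\}\quad\text{for }i\in J,
\]
and $C_i^\varepsilon=\{y_i^0\}$ for $i\notin J$. Put $C^\varepsilon=C^{\pm\delta}$ for $\pm\varepsilon>\delta$. These sets lie within $O(\delta)$ of $y^0$, and they are Lipschitz in $\varepsilon$ by Gronwall's inequality.

\emph{Step 3: the equilibria.} Let $|\varepsilon|\le\delta$. A point $y(s,r)$ of $C^\varepsilon$ has $r_i\ge\varphi_i^\varepsilon(s_i)$ for $i\in J$. If it satisfies (\ref{VI}), then equality holds, because $\ip{T_i}{\nu_i}>0$. Write $\varphi^\varepsilon(s)=(\varphi_i^\varepsilon(s_i))_{i\in J}$. At $y(s,\varphi^\varepsilon(s))$, condition (\ref{VI}) for $i\in J$ says that $s_i$ minimizes the convex function
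\[
\sigma\mapsto\varphi_i^\varepsilon(\sigma)-g_i(s,\varphi^\varepsilon(s))\,\sigma
\]
on $[v_i\alpha,v_i\beta]$. Put $\Psi_i^\varepsilon(s)=(\varphi_i^\varepsilon)'(s_i)-g_i(s,\varphi^\varepsilon(s))$. The equilibria therefore correspond to the points $s$ of the box $\prod_{i\in J}[v_i\alpha,v_i\beta]$ such that
\begin{equation}\label{box}
\Psi_i^\varepsilon(s)(\sigma-s_i)\ge0\qquad\text{for all }\sigma\in[v_i\alpha,v_i\beta]\text{ and }i\in J .
\end{equation}
By (\ref{ode}) and (\ref{curv}),
\begin{equation}\label{psi}
\Psi_i^\varepsilon(\theta v)=\varepsilon\,1_{\{i=j\}},\qquad D\Psi^\varepsilon=A+o(1)\ \text{ on the box}.
\end{equation}

Let $s$ satisfy (\ref{box}). Put $\theta=s_j/v_j\in[\alpha,\beta]$ and $d=s-\theta v$, so that $d_j=0$. We have $\Psi^\varepsilon(s)-\Psi^\varepsilon(\theta v)=A'd$, where $A'=A+o(1)$ is the average of $D\Psi^\varepsilon$ along the segment. For $i\ne j$, taking $\sigma=\theta v_i$ in (\ref{box}) gives
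\[
d_i(A'd)_i=d_i\Psi_i^\varepsilon(s)\le0 .
\]
For small $\delta$, the principal submatrix of $A'$ on $J\setminus\{j\}$ is a $P$-matrix by Step 1. So $d=0$ by Lemma \ref{pmatrix}; this is trivial if $J=\{j\}$.

Hence every solution of (\ref{box}) has the form $\theta v$. By (\ref{psi}), $\theta v$ is a solution exactly when $\varepsilon(\theta'-\theta)\ge0$ for all $\theta'\in[\alpha,\beta]$. This means $\theta=\alpha$ if $\varepsilon>0$, and $\theta=\beta$ if $\varepsilon<0$. It allows every $\theta$ if $\varepsilon=0$. The initial conditions for $\rho^\varepsilon$ now give (b).
\end{proof}

\section{Existence of Projected Solution for Time-dependent GNEP}
We begin with the sufficient condition.

\begin{lemma}\label{suff}
Suppose the preferences are smooth and $Pr_X(S(C))$ is convex for every $C\in\CC$. Then $\Gamma$ has a projected solution for every constraint map $K$.
\end{lemma}
\begin{proof}
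Let $\mathcal D\subseteq\mathcal X$ consist of the measurable functions with values in the compact convex set $co(Pr_X(Q))$. It is convex, and it is compact and metrizable in the weak topology of $L^2$. By Lemma \ref{vi}, the map $C\mapsto Pr_X(S(C))$ is upper semi-continuous with non-empty compact values. Hence
\[
\Theta(x)=\{\xi\in\mathcal D\,|\,\xi(t)\in Pr_X(S(K(t,x)))\text{ a.e.}\}
\]
is non-empty for $x\in\mathcal D$. It is convex by hypothesis.

Let $x^k\to x$ and $\xi^k\to\xi$ weakly, with $\xi^k\in\Theta(x^k)$. For almost every $t$ and every $\eta>0$, (K3) shows that $\xi^k(t)$ eventually lies in the closed $\eta$-neighbourhood of $Pr_X(S(K(t,x)))$. This neighbourhood is convex. By Mazur's lemma, convex combinations of the tails of $(\xi^k)$ converge to $\xi$ a.e. So $\xi\in\Theta(x)$.

Theorem \ref{kfg} gives $x\in\Theta(x)$. A measurable selection $y(t)\in S(K(t,x))\cap Pr_X^{-1}(x(t))$ shows that $x$ is a projected solution.
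\end{proof}

Our main result is the converse.

\begin{theorem}\label{main}
Assume that the preferences are smooth. For each $i\in\Lambda$, assume that either $\Omega_i\subseteq X_i$, or $X_i$ has non-empty interior, has no segment in its boundary, and has a unique supporting hyperplane at each boundary point. Then the following are equivalent:
\begin{itemize}
\item[(a)] $\Gamma$ has a projected solution for every constraint map;
\item[(b)] $\Gamma$ has a projected solution for every state-driven constraint map;
\item[(c)] $\Gamma$ has a projected solution for every aggregative constraint map;
\item[(d)] $Pr_X(S(C))$ is convex for every $C\in\CC$.
\end{itemize}
Each of them implies (L). In particular, if $\Omega\subseteq X$, an equilibrium exists for every constraint map if and only if every $S(C)$ is convex.
\end{theorem}
\begin{proof}
Lemma \ref{suff} gives (d)$\Rightarrow$(a), and (a) implies (b) and (c). Suppose that (d) or (L) fails. We claim that there is a switch from some $a$ to some $b$ with
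\begin{equation}\label{bad}
\tfrac12\big(Pr_X(a)+Pr_X(b)\big)\notin Pr_X(S(C^0)).
\end{equation}

Suppose first that (L) holds. Then (d) fails, so some compact set $Pr_X(S(C))$ is not convex. It therefore omits the midpoint of two of its points $Pr_X(a)$ and $Pr_X(b)$, where $a,b\in S(C)$. Theorem \ref{switch1}(b) gives the required switch.

Suppose next that (L) fails, and take $j$, $\delta$ and $\gamma$ from Theorem \ref{switch2}. If $\gamma_j$ stays in $X_j$, choose $\alpha=-\delta$ and $\beta=\delta$. The projection fixes $\gamma_j$, and the midpoint of the endpoints of $\gamma_j$ is not on $\gamma_j$. So (\ref{bad}) holds.

Otherwise $\gamma_j$ lies outside $X_j$ on some open interval, and $X_j$ satisfies the second alternative of the hypothesis. On this interval $Pr_{X_j}\circ\gamma_j$ takes values in the boundary of $X_j$. It is not constant there, because the points that project to a given boundary point form a ray. Choose $\alpha<\beta$ in the interval with different projections. The midpoint of these projections is interior to $X_j$, so it is not in $Pr_{X_j}(\gamma_j([\alpha,\beta]))$. Again (\ref{bad}) holds, and the claim is proved.

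In every case $a,b\in S(C^0)$, so (\ref{bad}) forces $Pr_X(a)\ne Pr_X(b)$. Thus Lemma \ref{chatter} applies to $M(\varepsilon)=Pr_X(S(C^\varepsilon))$. With $c$, $E$, $z$ and $W$ as in that lemma, define $K(t,x)=C^\varepsilon$, where
\[
\varepsilon=E(t,z(t))\qquad\text{or}\qquad\varepsilon=\int_0^1\ip{W(t,s)}{x(s)-c}\,ds .
\]
The first choice is state-driven and the second is aggregative. A projected solution would solve the corresponding inclusion in Lemma \ref{chatter}. Hence both (b) and (c) fail.
\end{proof}

If the choice sets may also vary, existence for the time-dependent game is the same as uniqueness for the static one.

\begin{theorem}\label{unique}
Assume that the preferences are smooth. Then the following are equivalent:
\begin{itemize}
\item[(a)] $\Gamma$ has a projected solution for all non-empty closed convex choice sets and all constraint maps;
\item[(b)] $S(C)$ is a singleton for every $C\in\CC$;
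\item[(c)] (weak axiom) there are no distinct $a,b\in\Omega$ such that
\[
\ip{T_i(a)}{b_i-a_i}\ge0\quad\text{and}\quad\ip{T_i(b)}{a_i-b_i}\ge0\qquad\text{for all }i\in\Lambda .
\]
\end{itemize}
The equivalence remains true if (a) is restricted to state-driven constraint maps, or to aggregative ones.
\end{theorem}
\begin{proof}
By Lemma \ref{vi}, any two points of a set $S(C)$ satisfy the inequalities in (c). Conversely, two points that satisfy them both belong to $S(\prod_i[a_i,b_i])$. So (b) and (c) are equivalent. Lemma \ref{suff} gives (b)$\Rightarrow$(a).

Suppose that (b) fails, say $a,b\in S(C)$ and $a_j\neq b_j$. Then $n_j\ge2$. Indeed, if $n_j=1$, then $T_j$ has constant sign, and $a_j$ and $b_j$ are the same endpoint of $C_j$. Let $X_j$ be a closed ball of positive radius that is disjoint from $C_j$ and whose centre is not on the line through $a_j$ and $b_j$. Let $X_i=\R^{n_i}$ for $i\ne j$. The $j$-th components of the points of $Pr_X(S(C))$ form a subset of a sphere with at least two elements. So $Pr_X(S(C))$ is not convex. Theorem \ref{main} gives a state-driven game and an aggregative game without projected solutions.
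\end{proof}

For $N=1$, the vector $-T(y)$ is the price vector at which $y$ is chosen. The two conditions in the next corollary are then the weak weak axiom and the weak axiom of demand theory \cite{KMS}.

\begin{corollary}\label{continuum}
Consider a continuum of players with a common smooth preference, that is, $N=1$.
\begin{itemize}
\item[(a)] Let $\Omega\subseteq X$. An equilibrium exists for every constraint map if and only if $T$ is pseudomonotone:
\[
\ip{T(a)}{b-a}\ge0\ \Longrightarrow\ \ip{T(b)}{b-a}\ge0 .
\]
\item[(b)] A projected solution exists for every choice set and every constraint map if and only if $T$ is strictly pseudomonotone:
\[
a\ne b,\ \ip{T(a)}{b-a}\ge0\ \Longrightarrow\ \ip{T(b)}{b-a}>0 .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Part (b) restates Theorem \ref{unique}. For (a), by Theorem \ref{main} we need that $T$ is pseudomonotone if and only if every $S(C)$ is convex (compare \cite{John}). If $T$ is pseudomonotone, Minty's lemma gives
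\[
S(C)=\{y\in C\,|\,\ip{T(w)}{w-y}\ge0\text{ for all }w\in C\},
\]
which is convex. Conversely, suppose $\ip{T(a)}{b-a}\ge0>\ip{T(b)}{b-a}$. Then $a$ and $b$ belong to $S([a,b])$, but points of the open segment near $b$ do not.
\end{proof}

Condition (L) is necessary in Theorem \ref{main}, and its strict form is sufficient. So a first-order test settles all but borderline cases.

\begin{corollary}\label{test}
Assume that the preferences are smooth, and that $\max_i\ip{DT_i(y)h}{h_i}>0$ whenever $y\in\Omega$, $h\ne0$ and $\ip{T_i(y)}{h_i}=0$ for all $i$. Then the statements of Theorem \ref{unique} hold.
\end{corollary}
\begin{proof}
The hypothesis implies (L). Suppose that $a\ne b$ belong to $S(C)$, and take the switch of Theorem \ref{switch1}(b). For $\varepsilon>0$ and $\lambda\in[0,1]$, the regular set $(1-\lambda)C^\varepsilon+\lambda C^{-\varepsilon}$ has a unique equilibrium. Since $S$ has closed graph, this equilibrium moves continuously from $a$ to $b$ as $\lambda$ increases. For any $0<r<\norm{b-a}$, it is therefore at distance $r$ from $a$ for some $\lambda$. Letting $\varepsilon\to0$, we obtain $y^r\in S(C)$ with $\norm{y^r-a}=r$.

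Let $h$ be a cluster point of $(y^r-a)/r$ as $r\to0$. For all $i$,
\[
\ip{T_i(a)}{y_i^r-a_i}\ge0\ge\ip{T_i(y^r)}{y_i^r-a_i}.
\]
Dividing by $r$ gives $\ip{T_i(a)}{h_i}=0$ in the limit. Subtracting and dividing by $r^2$ gives $\ip{DT_i(a)h}{h_i}\le0$. This contradicts the hypothesis.
\end{proof}

The two characterizations differ even for concave utilities.

\begin{example}
Let $N=2$ and $\Omega=\R^2\times\R^2$. Write $y_i=(q_i,m_i)$, and let
\[
u_i=m_i-\tfrac12q_i^2+\kappa q_1q_2 .
\]
Then $T_1=(q_1-\kappa q_2,-1)$ and $T_2=(q_2-\kappa q_1,-1)$. If $|\kappa|\le1$, then $T$ is monotone and every $S(C)$ is convex. If $|\kappa|<1$, adding the inequalities in Theorem \ref{unique}(c) shows that the two points have the same $q$, and then the same $m$. Now take $C_i=[-1,1]\times\{0\}$. If $|\kappa|\ge1$, both $q=\pm(1,\sgn\kappa)$ give equilibria. If $|\kappa|>1$, then $q=\frac12(1,\sgn\kappa)$ does not. Hence equilibria always exist exactly when $|\kappa|\le1$, and projected solutions always exist exactly when $|\kappa|<1$.
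\end{example}

The same construction gives a converse to the existence theorem of Pang and Stewart \cite{PS} for monotone differential variational inequalities. Here the constraint set does not move.

\begin{corollary}\label{dvi}
Let $n\ge2$ and let $F:\R^n\to\R^n$ be $C^1$. Then $F$ is monotone if and only if the following holds. For every non-empty compact convex $C\subset\R^n$, every $c\in\R^n$ and every Lipschitz $C^\infty$ map $G:[0,1]\times\R^n\to\R^n$, there is a measurable $x:[0,1]\to C$ such that, for almost every $t$,
\[
\ip{F(x(t))+G(t,z(t))}{w-x(t)}\ge0\quad\text{for all }w\in C,
\]
where $z'=x-c$ and $z(0)=0$.
\end{corollary}
\begin{proof}
If $F$ is monotone, the solution set of the static inequality is a bounded upper semi-continuous map of $(t,z)$ with non-empty compact convex values. The resulting differential inclusion has a solution \cite[Chapter 2]{AC}.

If $F$ is not monotone, there are $y^0$ and a unit vector $e$ with $\ip{DF(y^0)e}e<0$. Take a unit vector $\nu\perp e$ and put $T=F-F(y^0)+\nu$. Near $y^0$, this is the normal operator of a smooth preference with $N=1$ for which (L) fails. Apply the proof of Theorem \ref{switch2} with $e_1=e$, $v=1$, $\alpha=-\delta$ and $\beta=\delta$, and let $C=C^0$.

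Consider the variational inequality for $T+\varepsilon e$ on $C$. Since $\ip{T+\varepsilon e}\nu=\ip T\nu>0$ on $C$, its solutions lie on the arc $\gamma$. Along this arc, $\ip{T(\gamma)+\varepsilon e}{\gamma'}=\varepsilon$. So the solution set $M(\varepsilon)$ is $\{\gamma(-\delta)\}$ for $\varepsilon>0$, is $\{\gamma(\delta)\}$ for $\varepsilon<0$, and is the whole arc for $\varepsilon=0$. By Lemma \ref{chatter}(a), the problem with $G(t,z)=\nu-F(y^0)+E(t,z)e$ has no solution.
\end{proof}

\subsection{Existence for Non-smooth Preferences}
Without smoothness there is a second source of existence, which requires no weak axiom. The next lemma is the usual continuous selection argument for non-convex differential inclusions.

\begin{lemma}\label{lsc}
Let the preference maps be arbitrary. Suppose there is an l.s.c.\ map $R:\CC\rightrightarrows\R^n$ with $\emptyset\ne cl(R(C))\subseteq S(C)$ for all $C$. Then $\Gamma$ has a projected solution for all choice sets and all constraint maps.
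\end{lemma}
\begin{proof}
Take $\mathcal D$ as in Lemma \ref{suff}, with its weak topology. For $x\in\mathcal D$, let $\Sigma(x)\subset L^1$ be the set of measurable selections of $t\mapsto cl(R(K(t,x)))$. It is non-empty, closed and decomposable. Let $x^k\to x$ in $\mathcal D$ and $y\in\Sigma(x)$. The distance from $y(t)$ to $cl(R(K(t,x^k)))$ is bounded and tends to zero a.e. Measurable selections of nearest points therefore converge to $y$ in $L^1$. So $\Sigma$ is l.s.c., and Theorem \ref{fry} gives a continuous selection $f$. The map $x\mapsto Pr_X\circ f(x)$ sends $\mathcal D$ continuously into itself. By Theorem \ref{kfg} it has a fixed point, which is a projected solution.
\end{proof}

\begin{theorem}\label{kink}
Assume that there is a continuous function $\eta:\Omega\to(0,\infty)$ such that, for each $i\in\Lambda$:
\begin{itemize}
\item[(a)] $y_i\notin P_i(y)$ for all $y\in\Omega$;
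\item[(b)] for some continuous $G_i:\Omega\to\R^{n_i}$, each cone $\mathcal N_{P_i}(y)$ contains the open ball with centre $G_i(y)$ and radius $\eta(y)$.
\end{itemize}
Then $\Gamma$ has a projected solution for all choice sets and all constraint maps.
\end{theorem}
\begin{proof}
Let $R(C)$ consist of those $y\in C$ for which there is $p\in\R^n$ such that, for all $i$,
\begin{equation}\label{slack}
\norm{p_i-G_i(y)}<\eta(y)/2\quad\text{and}\quad\ip{p_i}{w-y_i}\ge0\ \text{ for all }w\in C_i .
\end{equation}
It contains the solutions of the variational inequality for $(G_i)_{i\in\Lambda}$ on $C$, so it is non-empty. If $y\in cl(R(C))$, the second condition in (\ref{slack}) holds with some $p_i$ in the interior of $\mathcal N_{P_i}(y)$. By (a), we then have $\ip{p_i}{w-y_i}<0$ for all $w\in P_i(y)$. Hence $y\in S(C)$.

Let $(y,p)$ satisfy (\ref{slack}), and let $C^k\to C$. Put $y^k=Pr_{C^k}(y-p)$ and $p^k=p+y^k-y$. Then $y^k\to Pr_C(y-p)=y$ and $p^k\to p$. For large $k$, the pair $(y^k,p^k)$ satisfies (\ref{slack}) on $C^k$. Thus $R$ is l.s.c., and Lemma \ref{lsc} applies.
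\end{proof}

\begin{remark}
Given smooth preferences and a constant $\eta>0$, put
\[
P_i^\eta(y)=\{w\in P_i(y)\,|\,\ip{T_i(y)}{w-y_i}<-\eta\norm{w-y_i}\}.
\]
A player with this incomplete preference keeps the current action unless the first-order gain exceeds a small switching cost, in the spirit of Bewley's inertia \cite{Bew}. Theorem \ref{kink} applies with $G_i=T_i$. So projected solutions exist for every $\eta>0$, whereas for $\eta=0$ their general existence is equivalent to the weak axiom.
\end{remark}

\begin{remark}
Theorems \ref{main} and \ref{unique} become false if $C^1$ is replaced by Lipschitz in (P2). The example uses the idea, familiar from implicit differential equations \cite{BG}, that totally disconnected solution sets contain an l.s.c.\ part.

Let $\psi:\R\to\R$ be Lipschitz and monotone on no interval. One may take a primitive of $2\cdot1_A-1$, where both $A$ and its complement meet every interval in positive measure. After adding a constant, we have $\psi(\alpha)>0>\psi(\beta)$ for some $\alpha<\beta$. Let $N=1$, $\Omega=\R^2$, $T(s,r)=(\psi(s),1)$ and $P(y)=\{w\,|\,\ip{T(y)}{w-y}<0\}$. Lemma \ref{vi} remains valid, since its proof uses only continuity of $T$. For $C=[\alpha,\beta]\times\{0\}$, the set $S(C)$ contains both endpoints and is not convex.

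Nevertheless, projected solutions always exist. We have $T=\nabla U$ for $U(s,r)=r+\int_0^s\psi$. Let $R(C)$ be the set of local minimizers of $U$ on $C$. Then $\emptyset\neq cl(R(C))\subseteq S(C)$, so by Lemma \ref{lsc} it suffices to show that $R$ is l.s.c.

The lower boundary of $C$ is the graph of a continuous convex function $\varphi$ on a compact interval, possibly a point. Put $f(s)=U(s,\varphi(s))$ on this interval and $f=+\infty$ elsewhere. The function $f$ is not a finite constant on any interval, since $\psi$ would be monotone there. Let $y^*=(s^*,\varphi(s^*))\in R(C)$. Then there are $s_1<s^*<s_2$, arbitrarily close to $s^*$, such that $f\ge f(s^*)$ on $[s_1,s_2]$, with strict inequality at both ends.

Let $C^k\to C$. For large $k$, let $y^k$ minimize $U$ on the non-empty set $C^k\cap\{s_1\le s\le s_2\}$. Every cluster point $\bar y$ of $(y^k)$ lies in $C$ and satisfies $U(\bar y)\le U(y^*)$. Hence $U(\bar y)=U(y^*)$, and $\bar y$ lies in the open strip $s_1<s<s_2$. It follows that $y^k\in R(C^k)$ for large $k$, and that $\norm{\bar y-y^*}=O(s_2-s_1)$. Since $s_2-s_1$ is arbitrarily small, $R$ is l.s.c.
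\end{remark}

\end{document}
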